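# ROBUST ISOLATED CALMNESS OF THE KKT SOLUTION MAPPING WITHOUT CONE REDUCIBILITY OR CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems over $C^2$-cone reducible convex sets, Ding, Sun and Zhang characterized the robust isolated calmness of the Karush–Kuhn–Tucker (KKT) solution mapping at a local minimizer by the strict Robinson constraint qualification and the second order sufficient condition. This characterization is false for the exponential cone. We use extended forms of the two conditions, which agree with the classical ones in the reducible case, and we determine exactly the closed sets for which they characterize robust isolated calmness at a local minimizer with a unique multiplier. These sets include every closed set definable in an o-minimal structure, convex or not, and every closed convex set with a twice epi-differentiable indicator function. For an arbitrary closed convex set, the two conditions are necessary, they are sufficient if the Hessian of the Lagrangian is positive semidefinite, and they always characterize the robust isolated calmness of the optimal primal-dual pairs.

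**1. Introduction.** Let $\mathcal X$ and $\mathcal Y$ be finite dimensional Euclidean spaces. We study the canonically perturbed problem

$$\min\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad G(x)+b\in\mathcal K,\tag{1}$$

where $f:\mathcal X\to\mathbb R$ and $G:\mathcal X\to\mathcal Y$ are of class $C^2$ and $(a,b)\in\mathcal X\times\mathcal Y$ is a parameter. The set $\mathcal K\subset\mathcal Y$ is closed, and it is not assumed to be convex unless we say so.

Write $L(x;y)=f(x)+\langle y,G(x)\rangle$, and let $\mathcal T_{\mathcal K}$ and $\mathcal N_{\mathcal K}$ be the tangent cone and the limiting normal cone [20]. The set $S_{\rm KKT}(a,b)$ consists of the solutions $(x,y)$ of

$$a=\nabla_xL(x;y),\qquad y\in\mathcal N_{\mathcal K}(G(x)+b).\tag{2}$$

Throughout, we fix $(\bar x,\bar y)\in S_{\rm KKT}(0,0)$ and put

$$\bar z=G(\bar x),\qquad A=G'(\bar x),\qquad H=\nabla^2_{xx}L(\bar x;\bar y),\qquad \mathcal C=\mathcal T_{\mathcal K}(\bar z)\cap\bar y^\perp .$$

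Robust isolated calmness (Definition 1) means that for all small $(a,b)$ the system (2) has solutions near $(\bar x,\bar y)$, and that all such solutions lie within $O(\|(a,b)\|)$ of $(\bar x,\bar y)$. Suppose that $\mathcal K$ is convex and $C^2$-cone reducible and that the Robinson constraint qualification holds. Ding, Sun and Zhang [7, Theorem 24] proved that $\bar x$ is locally optimal and $S_{\rm KKT}$ is robustly isolated calm if and only if two conditions hold. One is the strict Robinson constraint qualification (SRCQ)

$$A\mathcal X+\mathcal C=\mathcal Y,\tag{3}$$

and the other is the second order sufficient condition (SOSC)

$$\langle d,Hd\rangle-\sigma\big(\bar y,\mathcal T^2_{\mathcal K}(\bar z,Ad)\big)>0\qquad\text{whenever } d\ne0,\ Ad\in\mathcal C.\tag{4}$$

Here $\sigma$ is the support function and $\mathcal T^2_{\mathcal K}$ is the outer second order tangent set. This statement does not extend even to all of the standard cones of conic programming.

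EXAMPLE 1. Let $\mathcal K_{\exp}=\operatorname{cl}\{z\in\mathbb R^3\mid z_2>0,\ z_2e^{z_1/z_2}\le z_3\}$ and consider

$$\min\ x\quad\text{s.t.}\quad(0,x,1)+b\in\mathcal K_{\exp}.$$

For $b=0$ we have $\bar x=0$, $\bar y=(0,-1,0)$ and $\mathcal T_{\mathcal K}(\bar z)=\{w\mid w_2\ge0\}$. Thus (3) holds, and (4) holds vacuously. For $b=(s\log(1/s),0,0)$ with small $s>0$, the solution is $x=s$ and its multiplier is

$$y=\bar y+\frac{(1,0,-s)}{\log(1/s)-1}.$$

Hence $\|y-\bar y\|$ is not $O(\|b\|^\theta)$ for any $\theta>0$.

The characterization goes back to Dontchev and Rockafellar [8] for nonlinear programming. Versions for composite problems with piecewise linear and piecewise linear-quadratic convex terms are in [15] and [5]. The most general version that we know is due to Mohammadi, Mordukhovich and Sarabi [14, Section 4]; see [17, Lemma 5.1] for a composite form. It concerns convex sets that are parabolically regular and parabolically derivable in critical directions. Its proof uses two consequences of these properties [14, Theorem 3.2]: the indicator function $\delta_{\mathcal K}$ is twice epi-differentiable, and its second subderivative

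$$\omega(w):=\mathrm d^2\delta_{\mathcal K}(\bar z|\bar y)(w)=\liminf_{t\downarrow0,\ w'\to w}\Big\{\delta_{\mathcal K}(\bar z+tw')-\frac2t\langle\bar y,w'\rangle\Big\}\tag{5}$$

has domain $\mathcal C$. The second of these fails in Example 1. Isolated calmness of primal solutions of convex problems is studied in [18], and graphical derivative criteria for nonconvex composite problems are given in [3].

More is known when the constraints are not perturbed and multipliers play no role. Strong metric subregularity of the subdifferential at a local minimizer always implies quadratic growth [11]. The converse holds for convex functions [1]. Under a continuity assumption, it also holds for semialgebraic functions [10] and for twice epi-differentiable prox-regular functions [6]. We borrow ideas from these papers, as indicated below.

In this paper we replace the sigma term in (4) by $\omega$, and we replace (3) by the dual qualification condition of [16, 14]. Our main result, Theorem 16, gives the following.

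- For every closed set, the two resulting conditions are necessary for isolated calmness at a qualified local minimizer with a unique multiplier. For convex sets, qualification and uniqueness are automatic.
- They are sufficient for all $f$ and $G$ if and only if $\mathcal K$ satisfies an Euler-type inequality (Definition 5) at its proximal normals.
- This inequality holds for every closed definable set. Examples are the exponential, power, $p$-order, copositive and hyperbolicity cones, and nonconvex sets given by rank, cardinality or semidefinite complementarity constraints. It also holds for every closed convex set with a twice epi-differentiable indicator function.
- For an arbitrary closed convex set, the two conditions characterize robust isolated calmness whenever $H\succeq0$. For any $H$, they characterize the same property of the optimal primal-dual pairs.

For instance, if $\mathcal K$ is any closed convex semialgebraic set, then $\bar x$ is locally optimal and $S_{\rm KKT}$ is robustly isolated calm if and only if

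$$A\mathcal X+\operatorname{dom}\omega=\mathcal Y\qquad\text{and}\qquad\langle d,Hd\rangle+\omega(Ad)>0\quad\forall\,d\neq0 .$$

The proofs in [7, 14] rely on convex duality and on second order necessary conditions that are not available in this generality. We use instead an exact penalty argument (Proposition 10) that needs no regularity of $\mathcal K$.

Section 2 introduces the two conditions and the Euler inequality. Section 3 proves a multiplier estimate and a no-gap second order condition for arbitrary closed sets. Section 4 contains the main theorem, examples showing its sharpness, explicit formulas for the standard non-reducible cones, and a version for data that are not twice differentiable. Section 5 concludes.

**2. Preliminaries.** We begin with the property to be characterized.

DEFINITION 1. *A set-valued mapping $\Psi$ is isolated calm at $0$ for $\bar q$ if $\bar q\in\Psi(0)$ and there are $\kappa>0$ and neighborhoods $\mathcal U$ of $0$ and $\mathcal V$ of $\bar q$ such that $\|q-\bar q\|\le\kappa\|p\|$ for all $p\in\mathcal U$ and $q\in\Psi(p)\cap\mathcal V$. It is robustly isolated calm if, in addition, $\Psi(p)\cap\mathcal V\ne\emptyset$ for all $p\in\mathcal U$.*

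These properties always refer to the origin and to $\bar q=(\bar x,\bar y)$. Isolated calmness fails exactly when there are $q_k\in\Psi(p_k)$ with $0<t_k:=\|q_k-\bar q\|\to0$ and $p_k=o(t_k)$. Put

$$\Gamma=\mathcal T_{\operatorname{gph}\mathcal N_{\mathcal K}}(\bar z,\bar y).$$

The next lemma is the known graphical derivative criterion [12], written for (2).

LEMMA 2. *The mapping $S_{\rm KKT}$ is isolated calm if and only if*

$$Hd+A^*\eta=0,\quad(Ad,\eta)\in\Gamma\quad\Longrightarrow\quad(d,\eta)=0.\tag{6}$$

*Proof.* If isolated calmness fails, take $(x_k,y_k)\in S_{\rm KKT}(a_k,b_k)$ and $t_k$ as above. Any cluster point $(d,\eta)$ of $(x_k-\bar x,y_k-\bar y)/t_k$ violates (6).

Conversely, let $(d,\eta)$ violate (6). Choose $t_k\downarrow0$ and $(z_k,y_k)=(\bar z,\bar y)+t_k(Ad,\eta)+o(t_k)$ in $\operatorname{gph}\mathcal N_{\mathcal K}$. Put $x_k=\bar x+t_kd$, $a_k=\nabla_xL(x_k;y_k)$ and $b_k=z_k-G(x_k)$. Then $(x_k,y_k)\in S_{\rm KKT}(a_k,b_k)$ and $(a_k,b_k)=o(t_k)$. □

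Let $\Phi(b)$ be the feasible set of (1), and for $r>0$ let $\Phi_r(b)=\{x\in\Phi(b)\mid\|x-\bar x\|\le r\}$. The optimal part of the KKT mapping is

$$S^r_{\rm opt}(a,b)=\{(x,y)\in S_{\rm KKT}(a,b)\mid x\text{ minimizes }f-\langle a,\cdot\rangle\text{ over }\Phi_r(b)\}.$$

The Robinson constraint qualification (RCQ) is used in its dual form $\mathcal N_{\mathcal K}(\bar z)\cap\ker A^*=\{0\}$. It implies $\operatorname{dist}(\bar x,\Phi(b))=O(\|b\|)$ [20, 9.43, 9.44]. Since $\operatorname{gph}\mathcal N_{\mathcal K}$ is closed, the RCQ persists at all $x\in\Phi(b)$ with $(x,b)$ near $(\bar x,0)$. If such an $x$ locally minimizes a smooth function over $\Phi(b)$, it therefore has a Lagrange multiplier [20, 6.12, 6.14].

Let $M=\{y\mid(\bar x,y)\in S_{\rm KKT}(0,0)\}$. We shall refer to the condition

$$\text{the RCQ holds and }M=\{\bar y\}.\tag{U}$$

DEFINITION 3. *The extended SRCQ holds if (U) holds and*

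$$(0,\eta)\in\Gamma,\quad A^*\eta=0\quad\Longrightarrow\quad\eta=0.\tag{7}$$

*The extended SOSC holds if*

$$\langle d,Hd\rangle+\omega(Ad)>0\qquad\forall\,d\in\mathcal X\setminus\{0\}.\tag{8}$$

*Quadratic growth holds if, for some $\gamma,r>0$,*

$$f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2\qquad\forall\,x\in\Phi_r(0).\tag{9}$$

The function $\omega$ is lower semicontinuous and positively homogeneous of degree two [20, 13.5], and $\omega(0)\le0$. Recall that $\bar y$ is a *proximal normal* if, for some $\rho\geq 0$, we have $\langle\bar y,z-\bar z\rangle\le\rho\|z-\bar z\|^2$ for all $z\in\mathcal K$. In that case $\omega\ge-2\rho\|\cdot\|^2$. If $\mathcal K$ is convex, this holds with $\rho=0$.

The function $\delta_{\mathcal K}$ is *twice epi-differentiable* at $\bar z$ for $\bar y$ if, for every $w$ and every $t_k\downarrow0$, the lower limit in (5) is attained as a limit along some $w_k\to w$. If this holds and $\mathcal K$ is convex, then $\omega$ is a proper convex function and

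$$\Gamma=\operatorname{gph}\partial(\tfrac12\omega);\tag{10}$$

see [20, 13.20, 13.40].

LEMMA 4. *Let $\mathcal K$ be convex.*

(a) *If $\bar y$ is an isolated point of $M$, then (U) holds.*

(b) *Condition (7) implies (U) and (3). Condition (8) implies (4).*

(c) *If $\delta_{\mathcal K}$ is twice epi-differentiable at $\bar z$ for $\bar y$, then the extended SRCQ is equivalent to*

$$A\mathcal X+\operatorname{dom}\omega=\mathcal Y.\tag{11}$$

*Proof.* (a) The set $M$ is convex and contains $\bar y+(\mathcal N_{\mathcal K}(\bar z)\cap\ker A^*)$.

(b) The polar cone $\mathcal C^\circ=\operatorname{cl}(\mathcal N_{\mathcal K}(\bar z)+\mathbb R\bar y)$ is the tangent cone to $\mathcal N_{\mathcal K}(\bar z)$ at $\bar y$. Hence $\{0\}\times\mathcal C^\circ\subset\Gamma$, and (7) gives $\mathcal C^\circ\cap\ker A^*=\{0\}$. A convex cone with trivial polar is the whole space, so (3) follows. Also $M-\bar y\subset\mathcal C^\circ\cap\ker A^*$, so (U) follows from (a).

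Let $w\in\mathcal C$ and $u\in\mathcal T^2_{\mathcal K}(\bar z,w)$. There are $t_k\downarrow0$ and $u_k\to u$ with $\bar z+t_kw+\frac12t_k^2u_k\in\mathcal K$. Taking $w'=w+\frac12t_ku_k$ in (5) gives $\omega(w)\le-\langle\bar y,u\rangle$. Thus $\omega(w)\le-\sigma(\bar y,\mathcal T^2_{\mathcal K}(\bar z,w))$, and (8) implies (4).

(c) By (10), $(0,\eta)\in\Gamma$ if and only if $t\langle\eta,w\rangle\le\frac12t^2\omega(w)$ for all $w$ and all $t>0$. Since $\omega\ge0$, this means $\eta\in(\operatorname{dom}\omega)^\circ$. So (7) says that the convex cone $A\mathcal X+\operatorname{dom}\omega$ has trivial polar. □

REMARK 1. Let $\mathcal K$ be convex and $C^2$-cone reducible at $\bar z$. Then $\delta_{\mathcal K}$ is twice epi-differentiable, $\operatorname{dom}\omega=\mathcal C$, and $\omega=-\sigma(\bar y,\mathcal T^2_{\mathcal K}(\bar z,\cdot))$ on $\mathcal C$ [13, Theorems 3.3, 3.6 and 6.2]. The extended conditions are then exactly (3) and (4). Lemma 4(c) also applies to every closed convex definable set, since definable prox-regular functions are twice epi-differentiable [19, Section 3].

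For a smooth function $q$ that is positively homogeneous of degree two, Euler's identity reads $2q(w)=\langle\nabla q(w),w\rangle$. We need only the following one-sided analogue.

DEFINITION 5. *The set $\mathcal K$ satisfies the Euler inequality at $(\bar z,\bar y)$ if*

$$\min\{\omega(w),\omega(-w)\}\le\langle\eta,w\rangle\qquad\forall\,(w,\eta)\in\Gamma.\tag{12}$$

Below, "definable" refers to a fixed o-minimal structure on the real field. Semialgebraic sets are definable in every such structure, and $\mathcal K_{\exp}$ is definable in $\mathbb R_{\exp}$. We use curve selection, the monotonicity theorem and Whitney stratification from [9, Section 4]. If $\mathcal K$ is definable, then so is $\operatorname{gph}\mathcal N_{\mathcal K}$, since it is given by a first order formula.

LEMMA 6. (a) *Let $Z$ be definable, $\bar p\in Z$ and $v\in\mathcal T_Z(\bar p)$. There is a definable $C^1$ curve $p:(0,\tau)\to Z$ with $(p(t)-\bar p)/t\to v$ and $p'(t)\to v$ as $t\downarrow0$.*

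(b) *Let $\mathcal K$ be definable and let $z:(0,\tau)\to\mathcal K$ be a definable $C^1$ curve. For all small $t$, we have $\langle y,z'(t)\rangle=0$ for every $y\in\mathcal N_{\mathcal K}(z(t))$.*

*Proof.* (a) The point $(0,v)$ is in the closure of the definable set $\{(t,u)\mid t>0,\ \bar p+tu\in Z\}$. Curve selection gives a definable curve in this set that tends to $(0,v)$. Its first coordinate is positive and tends to zero, so near the endpoint it is strictly monotone and can serve as the parameter. This yields a definable curve $p(t)=\bar p+tu(t)$ with $u(t)\to v$, which is $C^1$ for small $t$. By the monotonicity theorem, each component of $p'$ has a limit in $[-\infty,\infty]$. By the mean value theorem, this limit is the corresponding component of $v$.

(b) Take a definable Whitney stratification of $\mathcal K$ into finitely many $C^1$ manifolds. The projection formula [4, Proposition 4], applied to $\delta_{\mathcal K}$, says that $\mathcal N_{\mathcal K}(z)$ is orthogonal to the tangent space at $z$ of the stratum containing $z$. By o-minimality, $z(t)$ stays in one stratum for all small $t$. □

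PROPOSITION 7. *The Euler inequality holds at $(\bar z,\bar y)$ in each of the following cases:*

(a) *the intersection of $\mathcal K$ with some closed ball centered at $\bar z$ is definable;*

(b) *$\mathcal K$ is convex and $\delta_{\mathcal K}$ is twice epi-differentiable at $\bar z$ for $\bar y$.*

*Proof.* Let $(w,\eta)\in\Gamma$.

(a) We differentiate along a curve, in the spirit of [10]. The assertion is local, so we may assume that $\mathcal K$ is definable. Lemma 6(a) gives a curve $(z(t),y(t))$ in $\operatorname{gph}\mathcal N_{\mathcal K}$ associated with the tangent vector $(w,\eta)$. By Lemma 6(b),

$$-\langle\bar y,z'(t)\rangle=\langle y(t)-\bar y,z'(t)\rangle=t\langle\eta,w\rangle+o(t).$$

Integration gives $-\langle\bar y,z(t)-\bar z\rangle=\frac12t^2\langle\eta,w\rangle+o(t^2)$. Taking $w'=(z(t)-\bar z)/t$ in (5), we get $\omega(w)\le\langle\eta,w\rangle$.

(b) This case is known; compare [6]. By (10), $\frac12(s^2-1)\omega(w)\ge(s-1)\langle\eta,w\rangle$ for all $s>0$, with equality at $s=1$. Differentiating at $s=1$ gives $\omega(w)=\langle\eta,w\rangle$. □

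**3. The multiplier estimate and quadratic growth.** In this section $\mathcal K$ is an arbitrary closed set. We treat $b$ as a variable and work on the sets

$$\Omega=\{(x,b)\mid G(x)+b\in\mathcal K\},\qquad\Omega_r=\{(x,b)\in\Omega\mid\|x-\bar x\|\le r\}.$$

LEMMA 8. *Let $(x,b)$ be a local minimizer over $\Omega$ of a function $\psi$ that is differentiable at $(x,b)$. Then*

$$\big(x,-\nabla_b\psi(x,b)\big)\in S_{\rm KKT}\big(\nabla f(x)-\nabla_x\psi(x,b),\,b\big).$$

*Proof.* The function $(x',z)\mapsto\psi(x',z-G(x'))$ has a local minimum over $\mathcal X\times\mathcal K$ at $(x,G(x)+b)$. Put $y=-\nabla_b\psi(x,b)$. By [20, 6.12], $y\in\mathcal N_{\mathcal K}(G(x)+b)$ and $\nabla_x\psi(x,b)+G'(x)^*y=0$. □

Parts (a) and (b) of the next lemma adapt the continuity arguments of [8] and [7, Section 3].

LEMMA 9. *Assume (U).*

(a) *If $(x_k,y_k)\in S_{\rm KKT}(a_k,b_k)$ and $(x_k,a_k,b_k)\to(\bar x,0,0)$, then $y_k\to\bar y$.*

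(b) *Suppose that $\bar x$ is the only minimizer of $f$ over $\Phi_r(0)$, and let $\mathcal V$ be a neighborhood of $(\bar x,\bar y)$. Then $\emptyset\ne S^r_{\rm opt}(a,b)\subset\mathcal V$ for all small $(a,b)$.*

(c) *If (7) holds, there are $\nu,\varepsilon>0$ such that*

$$\|y-\bar y\|\le\nu\big(\|x-\bar x\|+\|a\|+\|b\|\big)\tag{13}$$

*whenever $(x,y)\in S_{\rm KKT}(a,b)$ and $\|x-\bar x\|+\|a\|+\|b\|\le\varepsilon$.*

*Proof.* (a) If $\|y_k\|\to\infty$ along a subsequence, then $y_k/\|y_k\|$ has a cluster point in $\mathcal N_{\mathcal K}(\bar z)\cap\ker A^*$, contrary to the RCQ. So $(y_k)$ is bounded, and its cluster points lie in $M=\{\bar y\}$.

(b) Since $\operatorname{dist}(\bar x,\Phi(b))\to0$, the compact set $\Phi_r(b)$ is nonempty for small $b$, and the upper limit of the optimal values as $(a,b)\to0$ is at most $f(\bar x)$. Every cluster point of minimizers thus minimizes $f$ over $\Phi_r(0)$, and so equals $\bar x$. For small $(a,b)$, the minimizers therefore lie in the open ball, are locally optimal for (1), and have multipliers. Now apply (a).

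(c) Otherwise there are $(x_k,y_k)\in S_{\rm KKT}(a_k,b_k)$ with

$$\epsilon_k:=\|x_k-\bar x\|+\|a_k\|+\|b_k\|\to0,\qquad t_k:=\|y_k-\bar y\|>k\epsilon_k.$$

By (a), $t_k\to0$. We may assume that $(y_k-\bar y)/t_k$ converges to a unit vector $\eta$. Since $G(x_k)+b_k-\bar z=o(t_k)$, we have $(0,\eta)\in\Gamma$. Moreover,

$$G'(x_k)^*(y_k-\bar y)=a_k-\nabla_xL(x_k;\bar y)=O(\epsilon_k)=o(t_k),$$

so $A^*\eta=0$. This contradicts (7). □

The main step is to extend quadratic growth from the feasible set to points that are feasible only for perturbed problems.

PROPOSITION 10. *Assume the extended SRCQ and quadratic growth. Then there are $r,c,C>0$ such that*

$$E(x,b):=f(x)-f(\bar x)-\langle\bar y,b\rangle+C\|b\|^2\ \ge\ c\big(\|x-\bar x\|^2+\|b\|^2\big)\qquad\forall\,(x,b)\in\Omega_r.\tag{14}$$

*Proof.* We may assume $\bar x=0$ and $f(\bar x)=0$. Choose $\gamma,r>0$ such that $f(x)\ge2\gamma\|x\|^2$ on $\Phi_r(0)$. Let $\nu$ be as in (13) and put $R=2\nu(1+2\gamma)$. For $m=1,2,\dots$ define

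$$s_m(x,b)=\big(R^2\|x\|^2+m^2\|b\|^2\big)^{1/2},\qquad
\psi_m(x,b)=f(x)-\gamma\|x\|^2-\langle\bar y,b\rangle+\|b\|\,s_m(x,b).$$

The last term is at least $m\|b\|^2$. Hence $\psi_m$ has a minimizer $(x_m,b_m)$ over the closed set $\Omega_r$, and $\psi_m(x_m,b_m)\le\psi_m(0,0)=0$.

It follows that $m\|b_m\|^2-\|\bar y\|\|b_m\|$ is bounded above, so $b_m\to0$. Any cluster point $x$ of $(x_m)$ then lies in $\Phi_r(0)$ and satisfies $f(x)\le\gamma\|x\|^2$. Therefore $x_m\to0$. In particular, for large $m$ the point $(x_m,b_m)$ is a local minimizer of $\psi_m$ over $\Omega$.

We claim that $b_m=0$ for all large $m$. Suppose that $m$ is large and $b_m\ne0$, and write $s=s_m(x_m,b_m)>0$. Then $\psi_m$ is differentiable at $(x_m,b_m)$. Lemma 8 gives $(x_m,y_m)\in S_{\rm KKT}(a_m,b_m)$, where

$$y_m=\bar y-\Big(\frac{s}{\|b_m\|}+\frac{m^2\|b_m\|}{s}\Big)b_m,\qquad a_m=2\gamma x_m-\frac{R^2\|b_m\|}{s}\,x_m.$$

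We have $\|x_m\|\le s/R$ and $\|b_m\|\le s/m$. Also $\|y_m-\bar y\|\ge s$ and $\|a_m\|\le2\gamma\|x_m\|+R\|b_m\|$. The last bound tends to zero, so (13) applies and gives

$$s\le\nu\big((1+2\gamma)\|x_m\|+(R+1)\|b_m\|\big)\le\Big(\frac12+\frac{\nu(R+1)}m\Big)s.$$

This is impossible for $m>2\nu(R+1)$, and the claim follows.

Fix $m$ with $b_m=0$. The minimum value is $f(x_m)-\gamma\|x_m\|^2\ge0$, so $\psi_m\ge0$ on $\Omega_r$. Finally,

$$\|b\|\,s_m(x,b)\le R\|x\|\|b\|+m\|b\|^2\le\frac\gamma2\|x\|^2+\Big(\frac{R^2}{2\gamma}+m\Big)\|b\|^2.$$

Thus (14) holds with $c=\gamma/2$ and $C=c+m+R^2/(2\gamma)$. □

We obtain a no-gap second order condition for arbitrary closed sets. Its first assertion is known; see, e.g., [2].

THEOREM 11. *The extended SOSC implies quadratic growth. Conversely, if the extended SRCQ and quadratic growth hold, then the extended SOSC holds and $\bar y$ is a proximal normal to $\mathcal K$ at $\bar z$.*

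*Proof.* Suppose that $t_k\downarrow0$, $d_k\to d$, $x_k=\bar x+t_kd_k$ and $G(x_k)+b_k=\bar z+t_kw_k$. Expanding $L(\cdot;\bar y)$ at $\bar x$ gives

$$f(x_k)-f(\bar x)-\langle\bar y,b_k\rangle=\frac{t_k^2}2\Big(\langle d,Hd\rangle-\frac2{t_k}\langle\bar y,w_k\rangle+o(1)\Big).\tag{15}$$

If quadratic growth fails, there are such sequences with $b_k=0$, $\|d_k\|=1$, $G(x_k)\in\mathcal K$ and $f(x_k)-f(\bar x)\le t_k^2/k$. Then $w_k\to Ad$, and (15) gives $\langle d,Hd\rangle+\omega(Ad)\le0$. So (8) fails.

For the converse, let $d\ne0$ and $\omega(Ad)<\infty$. Choose $t_k\downarrow0$ and $w_k\to Ad$ with $\bar z+t_kw_k\in\mathcal K$ that realize the lower limit in (5). Put $x_k=\bar x+t_kd$ and $b_k=\bar z+t_kw_k-G(x_k)$. Then $b_k=o(t_k)$, so (14) and (15) give

$$\langle d,Hd\rangle+\omega(Ad)\ge2c\|d\|^2.$$

Finally, (14) with $x=\bar x$ gives $\langle\bar y,b\rangle\le C\|b\|^2$ whenever $\bar z+b\in\mathcal K$. □

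**4. The robust isolated calmness of $S^r_{\rm opt}$ and $S_{\rm KKT}$.** We first treat the optimal pairs. Here sufficiency requires no assumption on $\mathcal K$.

PROPOSITION 12. *If the extended SRCQ and quadratic growth hold, then $S^r_{\rm opt}$ is robustly isolated calm for all small $r>0$.*

*Proof.* Assume $\bar x=0$. Let $r,c,C$ be as in (14), which remains true when $r$ is decreased. Fix $\ell>(\nu+C)/\sqrt c$. We claim that for each small $\beta\in\mathcal Y$ there is $\hat x\in\Phi_r(\beta)$ with

$$c\|\hat x\|^2\le E(\hat x,\beta)\le(\ell+1)^2\|\beta\|^2.\tag{16}$$

For $\beta=0$ take $\hat x=0$. For $\beta\ne0$, let $(\hat x,\hat b)$ minimize over $\Omega_r$ the coercive function

$$\theta(x,b)=\big(E(x,b)+\|\beta\|^2\big)^{1/2}+\ell\|b-\beta\|,$$

and put $s=(E(\hat x,\hat b)+\|\beta\|^2)^{1/2}$. Comparison with $(0,0)$ gives $0<s\le(\ell+1)\|\beta\|$. By (14), both $\|\hat x\|$ and $\|\hat b\|$ are at most $s/\sqrt c$. So for small $\beta$, the point $(\hat x,\hat b)$ is a local minimizer of $\theta$ over $\Omega$.

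Suppose that $\hat b\ne\beta$. Lemma 8, applied to the constant multiple $2s\theta$, gives $(\hat x,\hat y)\in S_{\rm KKT}(0,\hat b)$ with

$$\hat y=\bar y-2C\hat b-2s\ell\,\frac{\hat b-\beta}{\|\hat b-\beta\|}.$$

By (13),

$$2s\ell\le\nu\|\hat x\|+(\nu+2C)\|\hat b\|\le2(\nu+C)s/\sqrt c,$$

contrary to the choice of $\ell$. Hence $\hat b=\beta$, and (16) follows.

Now let $(a,\beta)$ be small. The set $S^r_{\rm opt}(a,\beta)$ is nonempty by Lemma 9(b). For any $(x,y)$ in it, optimality, (14) and (16) give

$$c\|x\|^2\le E(x,\beta)\le E(\hat x,\beta)+\langle a,x-\hat x\rangle\le\|a\|\|x\|+O(\|(a,\beta)\|^2).$$

Thus $\|x\|=O(\|(a,\beta)\|)$, and (13) gives a bound of the same order for $\|y-\bar y\|$. □

For convex sets the converse holds as well.

PROPOSITION 13. *Let $\mathcal K$ be convex. If $S^r_{\rm opt}$ is robustly isolated calm for some $r>0$, then the extended SRCQ and quadratic growth hold.*

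*Proof.* By assumption, $\bar x$ minimizes $f$ over $\Phi_r(0)$, and for all small $(a,b)$ the set $S^r_{\rm opt}(a,b)$ contains a pair within $\kappa\|(a,b)\|$ of $(\bar x,\bar y)$.

Let $x\in\Phi_r(0)$ be near $\bar x$ and put $a=(x-\bar x)/(2\kappa)$. Let $(x_a,y_a)$ be such a pair for $(a,0)$. Then

$$f(x)-\langle a,x-\bar x\rangle\ge f(x_a)-\langle a,x_a-\bar x\rangle\ge f(\bar x)-\kappa\|a\|^2.$$

Hence $f(x)\ge f(\bar x)+\|x-\bar x\|^2/(4\kappa)$, which is quadratic growth.

By Lemma 4(b), it remains to prove (7). Suppose that $(0,\eta)\in\Gamma$, $A^*\eta=0$ and $\|\eta\|=1$. Choose $t_k\downarrow0$ and $(z_k,y_k)=(\bar z,\bar y)+t_k(0,\eta)+o(t_k)$ in $\operatorname{gph}\mathcal N_{\mathcal K}$. Fix $s>0$, and take $(x_k',y_k')\in S_{\rm KKT}(0,st_k\eta)$ within $\kappa st_k$ of $(\bar x,\bar y)$. The points $z_k'=G(x_k')+st_k\eta$ satisfy

$$z_k'-z_k=A(x_k'-\bar x)+st_k\eta+o(t_k).$$

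Monotonicity of $\mathcal N_{\mathcal K}$ gives

$$\langle y_k-\bar y,z_k'-z_k\rangle\le\langle y_k'-\bar y,z_k'-z_k\rangle.$$

Since $A^*\eta=0$, the left side is $st_k^2+o(t_k^2)$. The right side is at most $\kappa(\kappa\|A\|+1)s^2t_k^2+o(t_k^2)$. Thus $1\le\kappa(\kappa\|A\|+1)s$ for every $s>0$, which is impossible. □

We turn to the full KKT mapping. The growth assertion below is a primal-dual counterpart of [11, Corollary 3.5].

PROPOSITION 14. *Suppose that $\bar x$ is locally optimal, (U) holds and $S_{\rm KKT}$ is isolated calm. Then the extended SRCQ and quadratic growth hold, and $S_{\rm KKT}$ is robustly isolated calm.*

*Proof.* Let $(0,\eta)\in\Gamma$ and $A^*\eta=0$, and choose $(z_k,y_k)$ as in the preceding proof. Then $(\bar x,y_k)\in S_{\rm KKT}(A^*(y_k-\bar y),z_k-\bar z)$, and both parameters are $o(t_k)$. Isolated calmness gives $\eta=0$. This proves (7).

Choose $r$ so that $\bar x$ minimizes $f$ over $\Phi_r(0)$. If other minimizers converged to $\bar x$, they would have multipliers converging to $\bar y$ by Lemma 9(a). Then $(\bar x,\bar y)$ would not be isolated in $S_{\rm KKT}(0,0)$. After decreasing $r$, we may therefore assume that $\bar x$ is the only minimizer. Robustness now follows from Lemma 9(b), since $S^r_{\rm opt}\subset S_{\rm KKT}$.

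For $\gamma>0$, let $x_\gamma$ minimize $f-\gamma\|\cdot-\bar x\|^2$ over $\Phi_r(0)$. Then $x_\gamma\to\bar x$ as $\gamma\downarrow0$. For small $\gamma$ there is thus $y_\gamma$ with

$$(x_\gamma,y_\gamma)\in S_{\rm KKT}(2\gamma(x_\gamma-\bar x),0),$$

and $y_\gamma\to\bar y$ by Lemma 9(a). Isolated calmness gives $\|x_\gamma-\bar x\|\le2\kappa\gamma\|x_\gamma-\bar x\|$. Hence $x_\gamma=\bar x$ for small $\gamma$, which is (9). □

The next result shows that the Euler inequality cannot be weakened.

PROPOSITION 15. *Let $\bar y$ be a proximal normal to $\mathcal K$ at $\bar z$, and suppose that (12) fails. Let $\mathcal X=\mathcal Y$, $G(x)=x$ and $\bar x=\bar z$. There is a quadratic function $f$ for which $(\bar x,\bar y)$ is a KKT pair satisfying the extended SRCQ and the extended SOSC, but $S_{\rm KKT}$ is not isolated calm.*

*Proof.* Take $(w,\eta)\in\Gamma$ with $\omega(w)>\langle\eta,w\rangle$ and $\omega(-w)>\langle\eta,w\rangle$. Since $\omega(0)\le0$, we have $w\ne0$. By homogeneity we may assume $\|w\|=1$. For $k\ge0$ put

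$$H_k=-\eta w^T-w\eta^T+\langle\eta,w\rangle ww^T+k(I-ww^T).$$

This operator is self-adjoint and $H_kw=-\eta$. Let

$$f(x)=-\langle\bar y,x-\bar z\rangle+\tfrac12\langle x-\bar z,H_k(x-\bar z)\rangle.$$

Then $(\bar z,\bar y)$ is a KKT pair, and the extended SRCQ holds because $A=I$. The pair $(w,\eta)$ violates (6), so $S_{\rm KKT}$ is not isolated calm.

It remains to show that (8) holds for some $k$. Otherwise there are unit vectors $d_k$, $k=1,2,\dots$, with

$$\langle d_k,H_0d_k\rangle+\omega(d_k)+k\big(1-\langle d_k,w\rangle^2\big)\le0.$$

Since $\bar y$ is a proximal normal, $\omega$ is bounded below on the unit sphere. So a subsequence of $(d_k)$ converges to some $d\in\{w,-w\}$. Lower semicontinuity gives $-\langle\eta,w\rangle+\omega(d)\le0$, a contradiction. □

We can now state the main result.

THEOREM 16. *Let $\mathcal K$ be any closed set and let $(\bar x,\bar y)\in S_{\rm KKT}(0,0)$. Consider the following statements:*

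(i) *the extended SRCQ and the extended SOSC hold;*

(ii) *the extended SRCQ and quadratic growth hold;*

(iii) *$\bar x$ is locally optimal, (U) holds, and $S_{\rm KKT}$ is robustly isolated calm;*

(iv) *$\bar x$ is locally optimal, (U) holds, and $S_{\rm KKT}$ is isolated calm;*

(v) *$S^r_{\rm opt}$ is robustly isolated calm for some $r>0$.*

*Then*

$$\text{(iv)}\iff\text{(iii)}\implies\text{(ii)}\iff\text{(i)}\implies\text{(v)}.$$

*Moreover, the following assertions hold.*

(a) *If $\mathcal K$ satisfies the Euler inequality at $(\bar z,\bar y)$, then (i)–(iv) are equivalent. This is the case if $\mathcal K$ is definable near $\bar z$. It is also the case if $\mathcal K$ is convex and $\delta_{\mathcal K}$ is twice epi-differentiable at $\bar z$ for $\bar y$.*

(b) *Statements (i) and (iii) are equivalent for all problems (1) over $\mathcal K$ and all their KKT pairs if and only if $\mathcal K$ satisfies the Euler inequality at every $(z,y)$ such that $y$ is a proximal normal at $z$.*

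(c) *If $\mathcal K$ is convex, then (U) can be deleted from (iii) and (iv), and (v) is equivalent to (i). If in addition $H\succeq0$, then all five statements are equivalent.*

*Proof.* Clearly (iii) implies (iv). By Proposition 14, (iv) implies (iii) and (ii). Theorem 11 gives the equivalence of (i) and (ii), and Proposition 12 shows that (ii) implies (v). Note that (i) entails local optimality and (U). So to deduce (iv) from (i), it suffices to verify (6).

(a) Assume (i) and (12). Let $Hd+A^*\eta=0$ and $(Ad,\eta)\in\Gamma$. Then

$$0=\langle d,Hd\rangle+\langle\eta,Ad\rangle\ge\min_{e\in\{d,-d\}}\big\{\langle e,He\rangle+\omega(Ae)\big\}.$$

By (8), $d=0$, and then $\eta=0$ by (7). Thus (6) holds. The two special cases follow from Proposition 7.

(b) Necessity is Proposition 15. For sufficiency, (i) forces $\bar y$ to be a proximal normal by Theorem 11, so (a) applies.

(c) Isolated calmness makes $\bar y$ an isolated point of $M$, so it implies (U) by Lemma 4(a). By Proposition 13, (v) implies (ii).

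Finally, assume (i) and $H\succeq0$. Consider (1) with the data

$$\tilde f(x)=\langle\nabla f(\bar x),x-\bar x\rangle+\tfrac12\langle x-\bar x,H(x-\bar x)\rangle,\qquad\tilde G(x)=\bar z+A(x-\bar x).$$

This problem has the KKT pair $(\bar x,\bar y)$ and the same $\bar z$, $A$, $H$ and $M$. It therefore satisfies (i), and hence (v). All its canonical perturbations are convex problems, so every KKT pair is globally optimal. Its mappings $S_{\rm KKT}$ and $S^r_{\rm opt}$ thus agree near $(\bar x,\bar y)$, and its KKT mapping is isolated calm. Lemma 2 gives (6), which is the same condition for both problems. □

REMARK 2. By Remark 1, Theorem 16 contains the characterization in [7, Theorem 24]. By Lemma 4(b), the necessity of the classical conditions (3) and (4) holds for every closed convex set.

Example 1 shows why (3) has to be changed. The next example does the same for (4).

EXAMPLE 2. Let $\mathcal K=\{z\in\mathbb R^3\mid z_2\ge|z_1|^{3/2},\ z_3\ge0\}$, which is convex and semialgebraic. Let $G(x)=x$ and $f(x)=x_2^2+x_3$. Then $\bar x=0$ is the minimizer, $\bar y=(0,0,-1)$, and (3) holds. Consider $0\ne d\in\mathcal C=\{d\mid d_2\ge0,\ d_3=0\}$. If $d_2>0$, the left side of (4) is $2d_2^2$. If $d_2=0$, it is $+\infty$, because $\mathcal T^2_{\mathcal K}(0,d)=\emptyset$. So (4) holds. However, $f(t,t^{3/2},0)=t^3$. Quadratic growth fails, and by Theorem 16 the mapping $S_{\rm KKT}$ is not isolated calm.

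For nonconvex sets, uniqueness of the multiplier cannot be omitted.

EXAMPLE 3. Let $\mathcal K=\{z\in\mathbb R^2\mid z_2\ge-|z_1|\}$, $f(x)=x$ and $G(x)=(0,x)$. For $|a|<1$, the solutions of (2) are

$$x=-b_2-|b_1|,\qquad y=(1-a)(-\operatorname{sign}b_1,-1),$$

where both signs occur if $b_1=0$. At the minimizer $\bar x=0$ with $\bar y=(1,-1)$, the RCQ, (7) and (8) hold, and $S_{\rm KKT}$ is isolated calm. It is not robustly isolated calm, since no multiplier is near $\bar y$ when $b_1>0$.

One might hope that a different curvature term would give a characterization for all closed convex sets. The following example shows that there is no such term.

EXAMPLE 4. In polar coordinates $(\varrho,\vartheta)$ on $\mathbb R^2$, let

$$h(u)=\varrho^2(2+\sin\phi),\qquad\phi=\vartheta-5\log\varrho,\qquad h(0)=0.$$

The radial and angular components of $\nabla h$ are $\varrho(4+2\sin\phi-5\cos\phi)$ and $\varrho\cos\phi$. They do not vanish together for $\varrho>0$, so $\|\nabla h(u)\|\ge c_0\|u\|$ for some $c_0>0$. The function $h$ is $C^1$ and its Hessian is bounded on $\mathbb R^2\setminus\{0\}$. Hence $g=h+\frac\lambda2\|\cdot\|^2$ is convex for large $\lambda$. Let $\mathcal K=\operatorname{epi}g\subset\mathbb R^3$, let $G$ be the identity, and let

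$$f_\tau(u,s)=s-\frac\lambda2\|u\|^2+\frac\tau2(u_1-u_2)^2,\qquad\tau\in\{0,1\}.$$

On $\mathcal K$ we have $f_\tau(u,s)\ge\|u\|^2+(s-g(u))$. In both cases $\bar x=0$ is the minimizer and $\bar y=(0,0,-1)$.

Let $\tau=0$, and let $(x,y)\in S_{\rm KKT}(a,b)$ with $x$, $a=(a',a_3)$ and $b=(b',b_3)$ small. Then $x+b=(u,g(u))$ and $y=(1-a_3)(\nabla g(u),-1)$, where

$$\nabla h(u)=a'-\lambda b'+a_3\nabla g(u).$$

It follows that $\|u\|=O(\|(a,b)\|)$. So $S_{\rm KKT}$ is isolated calm and (iii) holds.

Let $\tau=1$. At $u^j=(e^{-2\pi j/5},0)$ we have $\nabla h(u^j)=e^{-2\pi j/5}(-1,1)$, which cancels the gradient of $\frac12(u_1-u_2)^2$. The pairs $x^j=(u^j,g(u^j))$, $y^j=(\nabla g(u^j),-1)$ thus lie in $S_{\rm KKT}(0,0)$ and converge to $(\bar x,\bar y)$. So (iii) fails.

The two problems differ only by a positive semidefinite quadratic form in the objective. Consequently, over all closed convex sets, (iii) cannot be characterized by a condition independent of $H$ together with inequalities $\langle d,Hd\rangle+\chi(d)>0$ in which $\chi$ is independent of $H$.

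Next we make the characterization explicit for the standard non-reducible cones. Besides $\mathcal K_{\exp}$, these are

$$\mathcal P_\alpha=\{z\in\mathbb R^3\mid z_1,z_2\ge0,\ z_1^\alpha z_2^{1-\alpha}\ge|z_3|\},\qquad\mathcal Q_p=\{(u,s)\mid\|u\|_p\le s\},$$

with $\frac12<\alpha<1$ and $1<p<2$. The case $\alpha<\frac12$ is symmetric, and the cones with $\alpha=\frac12$ or $p\ge2$ are $C^2$-cone reducible.

COROLLARY 17. *Let $\mathcal K$ be a finite product of $C^2$-cone reducible convex sets and cones $\mathcal K_{\exp}$, $\mathcal P_\alpha$ and $\mathcal Q_p$. Then $\bar x$ is locally optimal and $S_{\rm KKT}$ is robustly isolated calm if and only if (11) and (8) hold.*

*The function $\omega$ is the sum of the corresponding functions of the factors. For a factor with $\bar y=0$, it is the indicator of the tangent cone. For a factor with $\bar y\neq0$, it is given by Remark 1, except in the following cases.*

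(a) *For $\mathcal K_{\exp}$ at $\bar z=(0,0,s)$ with $s>0$, it is the indicator of $\{w\mid w_1\le0,\ w_2=0\}$.*

(b) *For $\mathcal P_\alpha$ at $\bar z=(0,s,0)$ with $s>0$, it is the indicator of $\{w\mid w_1=w_3=0\}$.*

(c) *For $\mathcal Q_p$, let $\bar z=(\bar u,\|\bar u\|_p)\ne0$, let $I=\{i\mid\bar u_i=0\}$ be nonempty, and let $J$ be its complement. Write $\bar y=\mu(\nabla\|\cdot\|_p(\bar u),-1)$ and $w=(v,\tau)$. Then*

$$\omega(w)=\begin{cases}\mu\langle v_J,\nabla^2\|\cdot\|_p(\bar u_J)v_J\rangle&\text{if }\langle\bar y,w\rangle=0\text{ and }v_I=0,\\+\infty&\text{otherwise.}\end{cases}$$

*Proof.* The three cones are $C^2$-cone reducible at all points not listed in (a)–(c). At the origin this holds because they are pointed. At the other boundary points they are locally given by $C^2$ inequalities whose active gradients are linearly independent. For $\mathcal K_{\exp}$ near a point with $z_1<0=z_2$, use $z_2\ge0$ and $z_3\ge z_2e^{z_1/z_2}$, with the right side extended by zero for $z_2\le0$. For $\mathcal P_\alpha$ near $(s,0,0)$, use $z_2\ge|z_3|^{1/(1-\alpha)}z_1^{-\alpha/(1-\alpha)}$.

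If $\bar y=0$, the formula and twice epi-differentiability follow from (5), since $(\mathcal K-\bar z)/t$ converges to $\mathcal T_{\mathcal K}(\bar z)$.

In cases (a)–(c), consider sequences $t\downarrow0$ and $w'\to w$ with $\bar z+tw'\in\mathcal K$ along which $-2\langle\bar y,w'\rangle/t$ is bounded.

In (a), $\bar y$ is a positive multiple of $(0,-1,0)$, so $0\le w_2'=O(t)$. If $w_2'=0$, then $w_1'\le0$. Otherwise

$$w_1'\le w_2'\log\frac{s+tw_3'}{tw_2'}\to0.$$

Hence $w_1\le0=w_2$. Conversely, for such $w$ we have $\bar z+tw\in\mathcal K$ for all small $t$, and $\langle\bar y,w\rangle=0$.

In (b), $\bar y$ is a positive multiple of $(-1,0,0)$, so $w_1'=O(t)$. Then $|w_3'|=O(t^{2\alpha-1})$, and $w_1=w_3=0$. The converse is as in (a).

In (c), boundedness gives $\langle\bar y,w\rangle=0$. Near $\bar u$ we have $\|u\|_p\ge\|u_J\|_p+c_1\|u_I\|_p^p$ for some $c_1>0$, and $\|\cdot\|_p$ is $C^2$ near $\bar u_J$. Therefore

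$$-\frac2t\langle\bar y,w'\rangle\ge\mu\langle v_J,\nabla^2\|\cdot\|_p(\bar u_J)v_J\rangle+2\mu c_1t^{p-2}\|v_I'\|_p^p+o(1).$$

This forces $v_I=0$ and gives the lower bound. The bound is attained in the limit with $w'=(v,(\|\bar u+tv\|_p-\|\bar u\|_p)/t)$.

In each case the lower limit is attained along every sequence $t_k\downarrow0$, so each factor has a twice epi-differentiable indicator. The quotients in (5) are nonnegative and add over the factors. Hence $\delta_{\mathcal K}$ is twice epi-differentiable and $\omega$ is the stated sum. Now apply Theorem 16(a), (c) and Lemma 4(c). □

Statements (ii)–(iv) do not involve $H$. For definable problems, their equivalence does not need second derivatives either.

THEOREM 18. *Suppose that $f$ and $G$ are only differentiable with locally Lipschitz derivatives, and that $f$, $G$ and the closed set $\mathcal K$ are definable. Then statements (ii), (iii) and (iv) of Theorem 16 are equivalent.*

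*Proof.* The proofs of Lemmas 8 and 9 and of Propositions 10 and 14 use only the local Lipschitz continuity of $\nabla f$ and $G'$. It therefore remains to show that (ii) implies isolated calmness.

Assume (ii) and suppose that isolated calmness fails. Then the definable set $\operatorname{gph}S_{\rm KKT}$ has a tangent vector $(0,0,d,\eta)\neq0$ at $(0,0,\bar x,\bar y)$. By (13), $\|\eta\|\le\nu\|d\|$, so $d\ne0$. Let $(a(t),b(t),x(t),y(t))$ be the curve that Lemma 6(a) associates with this vector. Lemma 6(b), applied to $z(t)=G(x(t))+b(t)$, gives $\langle y,G'(x)x'+b'\rangle=0$. Together with (2), this yields

$$\frac{d}{dt}\big[f(x)-\langle\bar y,b\rangle\big]=\langle a,x'\rangle+\langle y-\bar y,b'\rangle.$$

The right side is $o(t)$, because $a=o(t)$, $x'\to d$, $y-\bar y=O(t)$ and $b'\to0$. Since also $b=o(t)$, integration gives $E(x(t),b(t))=o(t^2)$. This contradicts (14), as $\|x(t)-\bar x\|/t\to\|d\|>0$. □

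**5. Conclusions.** We have determined the closed sets over which the extended SRCQ and the extended SOSC characterize the robust isolated calmness of the KKT solution mapping at a qualified local minimizer with a unique multiplier. They are the sets that satisfy the Euler inequality at their proximal normals. Every closed definable set does so, and for such sets the characterization requires no cone reducibility, parabolic regularity or convexity. For arbitrary closed convex sets, the same conditions characterize the stability of the optimal pairs. Example 4 shows that no positivity condition on the Hessian can do this for all KKT pairs.

Two questions remain. For nonconvex sets we have not treated a multiplier that is isolated but not unique, and Example 3 shows that the answer must then be different. It would also be useful to compute $\omega$ and condition (7) explicitly for further definable sets, such as the semidefinite complementarity set.
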